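# Proximity Gap and Andreev Conductance of Many-Channel Networks of Chaotic Cavities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite connected networks of independent chaotic cavities from the circular orthogonal ensemble, joined to each other and to electrodes by $N$-mode leads with arbitrary barriers and Aharonov–Bohm phases. The normal scattering is independent of energy. When all electrodes are superconducting, we prove that the Andreev spectrum has a hard gap at large $N$ if and only if one explicit quadratic form on the cavities is positive definite. Otherwise the limiting number of levels below a small energy $E$ grows either as $E$ or as $E^{4/3}$. For ideal leads, the gapped values of the phases and fluxes form a single open cell, parametrized by a convex set of currents. When a normal electrode is present, we prove that the zero-bias conductance equals that of Nazarov's circuit theory, up to an asymptotically Gaussian error whose moments are bounded uniformly in $N$. The method is to rotate the electron–hole frame in each cavity before averaging, so that only ladder diagrams remain at leading order.

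## I. INTRODUCTION

A disordered metal in contact with a superconductor acquires a gap in its spectrum, and its conductance changes by an amount proportional to the number of modes. Both effects depend on the superconducting phases. With three or more superconducting electrodes the gap can close over whole regions of phases, as has been observed [1].

Argaman and Zee [2] developed planar diagrams for random scattering matrices to describe such effects (see also Ref. [3]). They treated one cavity with two ideal leads and found that an Andreev amplitude $f$ plays the part of the Usadel order parameter. They listed general geometries, barriers and fluctuations as the next problems. Argaman [4] then summed the planar diagrams for networks, obtaining and extending Nazarov's circuit theory [5]. Corrections of relative order $1/N$ were computed in Ref. [6].

These calculations are formal. The multiple-scattering series has no small parameter at the Fermi level, and the nonlinear equations which sum it can have several solutions. An averaged density of states also cannot exclude individual levels from a gap. Strong asymptotic freeness [7] relates spectra of polynomials in Haar unitaries to those of limiting operators, but it does not decide when the limiting operator has a gap.

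The gap problem has so far been treated in special cases. A necessary condition for a zero-energy level was given in Ref. [8]. Quasiclassical phase diagrams were found for one node with three electrodes [9], for a star of diffusive wires [10], and for a ring of four cavities [11]. Reference [10] located the boundary by linearizing about the gapped solution. Huang and Nazarov [12] gave a Landau theory for general circuits near the points where all phase differences are $0$ or $\pi$.

Here we prove a criterion for all networks in the class defined below, at all phases, and for the random spectrum itself. We classify the behavior at the Fermi level when the criterion fails. We also prove the circuit theory of the zero-bias conductance, with an error bound. The action and the effective conductances which appear are those of Refs. [4, 5, 12].

The argument rests on one observation. A cavity with time-reversal symmetry is invariant under rotations which mix an electron with a time-reversed hole. The circuit equations say exactly that, in suitably rotated frames, the Andreev reflection back into each cavity is traceless. The higher couplings of Ref. [2] then drop out at leading order, leaving a classical sum of squared amplitudes. This sum converges exactly when the solution of the circuit equations is strictly stable.

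Several tools come from elsewhere. The uniqueness argument adapts one known for harmonic maps into a hemisphere [13]. The diagram count follows the non-backtracking moment method [14], and closed ladders are the spoke diagrams of second-order freeness [15]. Cubic-root singularities of the density are known for the Dyson equation of Hermitian random matrices [16].

The model and the theorems are stated in the next subsection. Section II develops the formalism. Section III applies it to the spectrum, to the conductance and to ideal leads, and Section IV concludes. The Appendix proves the diagrammatic estimate.

### Preliminaries

A *network* is a finite multigraph with $m$ edges, the leads. Its vertices are cavities, forming a set $V$, and at least one electrode. Vertex $v$ has degree $d_v\ge1$. Each lead has two distinct ends, at least one of which is a cavity. The cavities and the leads between them form a connected graph. Each lead carries $N$ modes. Unequal widths and distributions of transmission eigenvalues are represented by parallel leads.

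Let $a$ and $b$ be the electron amplitudes entering and leaving a vertex. At a cavity $b=S_va$, where the $S_v$ are independent matrices of size $Nd_v$ from the circular orthogonal ensemble (COE). A lead $e=(u,v)$ has transmission $T_e\in(0,1]$ and Aharonov–Bohm phase $\chi_e$. With $t=\sqrt{T_e}$ and $r=\sqrt{1-T_e}$,

$$a_u=rb_u+te^{i\chi_e}b_v,\qquad a_v=te^{-i\chi_e}b_u-rb_v. \tag{1}$$

The hole amplitudes $a^h,b^h$ obey the same relations with complex conjugate coefficients. At a superconducting electrode of phase $\phi$,

$$b^h=i\gamma e^{-i\phi}a,\qquad b=i\gamma e^{i\phi}a^h,\qquad \gamma=e^{i\arcsin E}, \tag{2}$$

where $E$ is in units of the common bulk gap. Only $\gamma$ depends on the energy, as in a short junction. At $E=i\omega$ it equals $\sqrt{1+\omega^2}-\omega$.

Suppose first that all electrodes are superconducting. Let $s$ be the normal-state scattering matrix between the electrode modes, and put $\Phi=\mathrm{diag}(e^{i\phi})$. Write the eigenvalues of $s\Phi\bar s\Phi^\dagger$ as $-e^{-2i\psi_l}$ with $|\psi_l|\le\pi/2$. The equations have a nonzero solution at $E=\sin\psi_l$ [17]. The Andreev levels and their counting measure are

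$$E_l=|\sin\psi_l|,\qquad \nu_N=\frac1N\sum_l\delta_{E_l}. \tag{3}$$

There is a *hard gap* if, for some $E_0>0$, the probability of a level below $E_0$ tends to zero as $N\to\infty$.

If there are normal electrodes, we ground the superconductors and set $E=0$. Let $\mathcal T$ be the scattering matrix between the normal electrodes. In units of the spin-degenerate conductance quantum, the conductance matrix is [18]

$$G_{vw}=Nd_v\delta_{vw}-\|\mathcal T^{ee}_{vw}\|_{\rm HS}^2+\|\mathcal T^{he}_{vw}\|_{\rm HS}^2. \tag{4}$$

Flux conservation makes $\mathcal T$ well defined and unitary, so $|G_{vw}|\le2mN$.

To describe the answer, associate with the spinor $(1,if)$ the unit vector

$$\mathbf n=\frac{(2\,\mathrm{Re}f,\ 2\,\mathrm{Im}f,\ 1-|f|^2)}{1+|f|^2},$$

and call its third component $z$. Normal electrodes have $f=0$. Superconducting electrodes at $E=i\omega$ have $f=\gamma e^{-i\phi}$, and lie on the equator when $\omega=0$. A *configuration* assigns a unit vector to each cavity. For $e=(u,v)$, let $R_e$ be the rotation by $-2\chi_e$ about the third axis; reversing $e$ inverts $R_e$. Define

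$$\cos\theta_e=\mathbf n_u\cdot R_e\mathbf n_v,\quad \delta_e=1-T_e\sin^2\frac{\theta_e}2,\quad \kappa_e=\frac{T_e}{\delta_e},\quad \mathcal A(\mathbf n)=\sum_e\log\delta_e. \tag{5}$$

A *solution* is a critical point of $\mathcal A$ with all $\delta_e>0$. This means that at every cavity $u$,

$$\sum_{e=(u,v)}\kappa_eR_e\mathbf n_v=\lambda_u\mathbf n_u,\qquad \lambda_u=\sum_{e=(u,v)}\kappa_e\cos\theta_e. \tag{6}$$

For real functions $h$ which vanish on the electrodes, put

$$Q(h)=\sum_{e}\kappa_e\left[(h_u^2+h_v^2)\cos\theta_e-2h_uh_v\right],\qquad \mu=\min_{h\ne0}\frac{Q(h)}{\sum_vd_vh_v^2}. \tag{7}$$

The solution is *stable* if $\mu\ge0$.

**Theorem 1.** *Let the electrode vectors lie in the closed upper hemisphere. Stable solutions exist and are exactly the global maximizers of $\mathcal A$. They all have the same angles $\theta_e$, and hence the same $\mu$. If $\mu>0$, the stable solution is unique. If some electrode is off the equator, then $\mu>0$. If all electrodes are on the equator and $\mu>0$, the stable solution lies on the equator.*

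From now on $\mu$ and $\theta_e$ refer to the stable solutions at $\omega=0$, unless stated otherwise. When $\mu>0$ we put $\Lambda=2m/\mu$. The letter $C$ denotes a sufficiently large absolute constant.

**Theorem 2.** *Let all electrodes be superconducting, and let $F(\omega)$ be the maximum of $\mathcal A$ at $E=i\omega$. For a fixed network, $\nu_N$ converges weakly in probability to the measure $\nu$ determined by*

$$\frac12\int\log\frac{E^2+\omega^2}{1+\omega^2}\,d\nu(E)=F(\omega),\qquad\omega>0. \tag{8}$$

*There is a hard gap if and only if $\mu>0$. More precisely, exactly one of the following cases occurs.*

*(a) $\mu>0$. Then for $N\ge\Lambda^C$, with probability at least $1-\exp(-N^{1/C})$, there is no level below $\Lambda^{-C}$.*

*(b) $\mu=0$ and every stable solution lies on the equator. Then $\nu([0,E])/E^{4/3}$ stays between two positive constants as $E\downarrow0$.*

*(c) $\mu=0$ and some stable solution leaves the equator. Then*

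$$\lim_{E\downarrow0}\frac{\nu([0,E])}E=\rho:=\frac1\pi\max\sum_e{}'\,\kappa_ez_u>0. \tag{9}$$

*The primed sum runs over the leads which join a cavity $u$ to an electrode, and the maximum is over stable solutions.*

**Theorem 3.** *Let there be at least one normal electrode. Let $G^0$ be the conductance matrix of the classical network with grounded superconductors and lead conductances*

$$g_e=\frac{T_e\left(\cos\theta_e+T_e\sin^2(\theta_e/2)\right)}{\delta_e^2}. \tag{10}$$

*This matrix is well defined, even if some $g_e$ are negative. For all $N\ge1$ and $p\ge1$,*

$$\left\langle|G_{vw}-NG^0_{vw}|^p\right\rangle^{1/p}\le(p\Lambda)^C. \tag{11}$$

*For a fixed network, $G-NG^0$ converges in distribution and in moments to a Gaussian matrix, possibly degenerate and possibly with nonzero mean.*

## II. LADDER DIAGRAMS IN ROTATED FRAMES

We first prove Theorem 1. We then use a stable solution to choose a frame in each cavity, and bound the multiple-scattering series in these frames.

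### A. Stable solutions

Let $\mathbf n$ be a solution, $\mathbf n'$ any configuration, and $\xi=\mathbf n'-\mathbf n$. Extend $Q$ to vector fields by

$$\mathbf Q(\xi)=\sum_e\kappa_e\left[(|\xi_u|^2+|\xi_v|^2)\cos\theta_e-2\xi_u\cdot R_e\xi_v\right]\ \ge\ Q(|\xi|).$$

Equation (6) and the identity $\xi_u\cdot\mathbf n_u=-|\xi_u|^2/2$ give

$$\sum_e\kappa_e(\cos\theta'_e-\cos\theta_e)=-\tfrac12\mathbf Q(\xi).$$

As a function of $\cos\theta_e$, the term $\log\delta_e$ has derivative $\kappa_e/2$ and second derivative at most $-T_e^2/4$. Therefore

$$\mathcal A(\mathbf n)-\mathcal A(\mathbf n')\ge\tfrac14\mathbf Q(\xi)+\tfrac18\sum_eT_e^2(\cos\theta'_e-\cos\theta_e)^2. \tag{12}$$

A stable solution is thus a global maximizer. Any other maximizer has the same angles, so it is stable too. If $\mu>0$, the two coincide.

For existence, note that $\mathcal A$ is upper semicontinuous, and is finite when all cavities point north. It therefore has a finite maximum. Replacing each $z_v$ by $|z_v|$ decreases no $\cos\theta_e$, so some maximizer has $z\ge0$. By the third component of (6), a zero of $z$ at a cavity spreads to all its neighbors. Hence either $z>0$ on $V$, or $z=0$ at every vertex.

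In the first case, let $\sigma_u\ge0$ be the sum of $\kappa_ez_v$ over the leads from $u$ to electrodes $v$. Equation (6) gives

$$Q(h)=\sum_{e\text{ internal}}\kappa_ez_uz_v\left(\frac{h_u}{z_u}-\frac{h_v}{z_v}\right)^2+\sum_{u\in V}\frac{\sigma_u}{z_u}h_u^2\ \ge0.$$

This form is positive definite if some electrode is off the equator.

In the second case, tilt the maximizer upward:

$$\mathbf n^\epsilon_v=\sqrt{1-\epsilon^2h_v^2}\,\mathbf n_v+\epsilon h_v\hat{\mathbf z},\qquad \mathcal A(\mathbf n^\epsilon)=\mathcal A(\mathbf n)-\tfrac14\epsilon^2Q(h)+O(\epsilon^4). \tag{13}$$

Maximality again gives $Q\ge0$.

Finally, if the electrodes are on the equator, (6) puts $z$ in the kernel of $Q$. So $\mu>0$ forces $z=0$. This proves Theorem 1. ∎

For later use, note that $\kappa_e\cos\theta_e=2-(2-T_e)/\delta_e$. A stable solution has $\lambda_u\ge0$, and so

$$1/\delta_e\le2m. \tag{14}$$

### B. The rotation

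At each end of each lead, form the doublets $x=(a,b^h)$ and $y=(b,a^h)$. Since $\bar S_v=S_v^{-1}$, both cavity equations read $y=S_vx$. This relation is unchanged if the same $U_v\in SU(2)$ acts on all doublets at $v$.

Given a solution, choose $U_v$ with first column a spinor of $\mathbf n_v$. At electrodes take

$$U_v=\frac1{\sqrt{1+|f|^2}}\begin{pmatrix}1&i\bar f\\ if&1\end{pmatrix}.$$

Let $(x_1,x_2)$ and $(y_1,y_2)$ be the components of $U_v^\dagger x$ and $U_v^\dagger y$. Define new incoming and outgoing amplitudes by

$$(\tilde a_+,\tilde a_-)=(x_1,y_2),\qquad(\tilde b_+,\tilde b_-)=(y_1,x_2).$$

At the cavities, $\tilde b=\mathbf S\tilde a$ with $\mathbf S=\bigoplus_v(S_v\oplus\bar S_v)$. At normal electrodes the new amplitudes are the physical ones. At superconducting electrodes, (2) becomes simply $\tilde b=0$.

In a lead, the equations are $x_u=ry_u+tUy_v$ and $x_v=tU^\dagger y_u-ry_v$, where

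$$U=U_u^\dagger\,\mathrm{diag}(e^{i\chi_e},e^{-i\chi_e})\,U_v=\begin{pmatrix}\alpha&\beta\\-\bar\beta&\bar\alpha\end{pmatrix},\qquad|\beta|=\sin\frac{\theta_e}2.$$

For one mode, the map from $y$ to $\tilde b$ has determinant of modulus $\delta_e$. Solving for $\tilde a$, in the order $(u+,v+,u-,v-)$, gives $\tilde a=\tilde B_e\tilde b$ with

$$\tilde B_e=\frac1{\delta_e}\begin{pmatrix}r&t\alpha&t^2\alpha\beta&-rt\beta\\ t\bar\alpha&-r&-rt\beta&-t^2\bar\alpha\beta\\ -t^2\bar\alpha\bar\beta&rt\bar\beta&r&t\bar\alpha\\ rt\bar\beta&t^2\alpha\bar\beta&t\alpha&-r\end{pmatrix}. \tag{15}$$

Let $\tilde B=\bigoplus_e\tilde B_e$. Subscripts $V$ and $\partial$ select the ends at cavities and at electrodes, and $B=\tilde B_{VV}$.

Matrices such as $B$, which act as the identity on the $N$ modes, will be called *coefficients*. Their traces $\mathrm{tr}$ and Hilbert–Schmidt norms omit the mode space, while $\mathrm{Tr}$ includes it. A coefficient $A$ has blocks $A_{ij}$ indexed by *states* $i=(v,\pm)$, $v\in V$. Write $\bar i=(v,\mp)$ and $d_i=d_v$. We call $A$ *centered* if $\mathrm{tr}A_{i\bar i}=0$ for all $i$. Define

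$$P_A(i,j)=\frac{\|A_{ij}\|_{\rm HS}^2}{\sqrt{d_id_j}},\qquad\|A\|_*=\|P_A\|^{1/2}.$$

This is a norm, being a supremum of weighted Hilbert–Schmidt seminorms, and $\|A\|_*\le\|A\|_{\rm HS}\le2\sqrt m\,\|A\|_*$. We shall use the following consequence of the Cauchy–Schwarz inequality for nonnegative matrices $P,P'$:

$$\left\|\left(\sqrt{P(i,j)P'(i,j)}\right)_{ij}\right\|\le\sqrt{\|P\|\,\|P'\|}. \tag{16}$$

**Lemma 4.** *For a stable solution, $B$ is centered and $\|B\|_*^2=1-\mu$.*

*Proof.* Orient the leads away from $u$. By (15), the two traces at $u$ are $\sum_e\kappa_e\alpha_e\beta_e$ and minus its conjugate. The frame $U_u$ identifies the tangent plane at $\mathbf n_u$ with $\mathbb C$. Under this identification, $2\alpha_e\beta_e$ is the tangential part of $R_e\mathbf n_v$. Centering is therefore equivalent to (6).

Let $p_1,\dots,p_4$ be the squared moduli in the first row of (15). The other rows follow by exchanging $u$ with $v$ or $+$ with $-$. Direct calculation gives

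$$p_1+p_3=1-\kappa_e\cos\theta_e,\quad p_2+p_4=\kappa_e,\quad p_1-p_3=1-g_e,\quad p_2-p_4=g_e. \tag{17}$$

The matrix $P_B$ is symmetric and nonnegative, and commutes with $i\mapsto\bar i$. Its norm is thus its largest eigenvalue on even functions. On these, (17) identifies $d^{1/2}(1-P_B)d^{1/2}$ with the matrix of $Q$. ∎

In particular $\mu\le1$ and $\Lambda\ge2$. On odd functions, $d^{1/2}(1-P_B)d^{1/2}$ is the Dirichlet Laplacian with conductances $g_e$. It is positive definite when $\mu>0$, so $G^0$ is well defined.

### C. Convergence of the series

A *word* is a trace $\mathrm{Tr}(\mathbf SA_1\mathbf SA_2\cdots\mathbf SA_l)$, and its factors $\mathbf S$ are *letters*. It is centered if all its coefficients are. Let $\tau$ exchange $+$ and $-$, so that $\mathbf S^\dagger=\tau\mathbf S\tau$. The conjugate of a word is a word in the coefficients $A^\sharp=\tau A^\dagger\tau$. The operation $\sharp$ preserves centering and $\|\cdot\|_*$.

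**Lemma 5.** *Consider $n$ words with $K$ letters in all, and coefficients $A_1,\dots,A_K$ of which at most $k$ are not centered. Put $X=2mK$. If $N\ge X^{23}$, the average of their product has modulus at most*

$$N^{k/2}X^{6n+3k}\prod_{l=1}^K\|A_l\|_*. \tag{18}$$

*Any fixed finite family of centered words converges in moments to a Gaussian family as $N\to\infty$.*

The proof is in the Appendix. In particular, a centered word with $K$ letters has $L^p$ norm at most

$$(2mKp)^6\prod_l\|A_l\|_*\qquad\left(p\text{ even},\ N\ge(2mKp)^{23}\right). \tag{19}$$

**Lemma 6.** *Let $B$ be any centered coefficient with $\|B\|_*^2\le1-\mu$, where $\mu>0$. Let $N\ge\Lambda^C$ and $L=\lfloor N^{1/100}\rfloor$. With probability at least $1-2^{-L}$,*

$$\sum_{l\ge0}\|(\mathbf SB)^l\|\le N^2,\qquad\sum_{l\ge L}\|(\mathbf SB)^l\|\le e^{-\sqrt L}.$$

*For fixed $B$, the quantity $\log|\det(1-\mathbf SB)|$ is bounded in probability as $N\to\infty$.*

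*Proof.* Put $M=\mathbf SB$. The word $\mathrm{Tr}\,M^lM^{l\dagger}$ has $2l$ letters. All its coefficients are $B$ or $B^\sharp$, except for $\tau$ and $BB^\dagger\tau$, whose norms are at most $1$ and $4m$. For $l\le L$, Lemma 5 applies to its $L$th power with $X\le4mL^2$, and gives

$$\left\langle\|M^l\|^{2L}\right\rangle\le\left[4mNX^{12}e^{-\mu(l-1)}\right]^L\le\left[\tfrac14N^2e^{-\mu(l-1)}\right]^L.$$

Outside an event of probability $L4^{-L}$, therefore, $\|M^l\|\le Ne^{-\mu(l-1)/2}$ for $1\le l\le L$. For $C$ large this gives $\|M^L\|\le N^{-2}e^{-\sqrt L}$. Submultiplicativity yields both sums.

On the same event, $\log|\det(1-M)|=-\mathrm{Re}\sum_l\mathrm{Tr}\,M^l/l$. The terms with $l<L$ have summable $L^2$ norms by (19). The remainder is at most $4mNe^{-\sqrt L}$. ∎

We also need a way to center a coefficient. Call $c$ *scalar* if its only nonzero blocks are $c_{i\bar i}=c_i1$. Then

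$$\mathbf Sc\mathbf S=c. \tag{20}$$

Let $\Pi$ be the Hilbert–Schmidt projection onto scalar coefficients, so that $A$ is centered exactly when $\Pi A=0$. If $c'=\Pi(B_1cB_2)$, then

$$\sqrt{d_i}\,|c'_i|\le\sum_j\sqrt{P_{B_1}(i,j)P_{B_2}(\bar j,\bar i)}\,\sqrt{d_j}\,|c_j|.$$

Suppose that $\|B_1\|_*^2,\|B_2\|_*^2\le1-\mu$. By (16), the map

$$c\mapsto c-\Pi(B_1cB_2) \tag{21}$$

on scalar coefficients then has an inverse of norm at most $1/\mu$.

## III. APPLICATIONS

Below, "polynomially bounded" means bounded by an absolute power of $\Lambda$. By (14), $\tilde B$ is polynomially bounded.

### A. The Andreev spectrum

**The limiting measure.** For $0\le\gamma<1$, regard $x$ as a function of $y$ through the lead equations. Let $\mathcal L_\gamma$ be the square matrix which sends $y$ to $y-S_vx$ at the cavities and to $\tilde b$ at the electrodes. The modulus of its determinant does not depend on the frames in the cavities.

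Choose the frames of the stable solution at $E=i\omega$, and change variables from $y$ to $\tilde b$. Up to a unitary factor, the cavity rows become $\tilde b-\mathbf S\tilde a$. This gives the exact identity

$$|\det\mathcal L_\gamma|=e^{NF(\omega)}\,|\det(1-\mathbf SB)|. \tag{22}$$

The electrodes are off the equator, so Theorem 1 and Lemmas 4 and 6 give $N^{-1}\log|\det\mathcal L_\gamma|\to F(\omega)$ in probability. At $\gamma=0$ all vectors point north, and the limit is zero.

Alternatively, eliminate the cavities in the original frames. This is possible almost surely: multiplying all $S_v$ by a common phase preserves their law, and makes the elimination singular for only finitely many phases. At the electrodes we then have $x=\mathrm{diag}(s,s^T)y$. The remaining matrix is

$$\frac1{\sqrt{1+\gamma^2}}\begin{pmatrix}1&-i\gamma\Phi\\-i\gamma\Phi^\dagger s&s^T\end{pmatrix},$$

and hence

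$$\left|\frac{\det\mathcal L_\gamma}{\det\mathcal L_0}\right|=\prod_l\frac{|1-\gamma^2e^{-2i\psi_l}|}{1+\gamma^2}=\prod_l\left(\frac{E_l^2+\omega^2}{1+\omega^2}\right)^{1/2}.$$

The measures $\nu_N$ live on $[0,1]$ and have a fixed mass. The integrals in (8) determine such a measure, as one sees by expanding in $\omega^{-2}$. Compactness now proves the convergence and (8).

**Case (a).** Keep the frames of the stable solution at $E=0$, and let $E$ be real with $|E|\le\Lambda^{-C}$. In these frames (2) reads $\tilde b=Z\tilde a$, where $Z$ is smooth in $E$ and $\|Z\|=|1-\gamma|/|1+\gamma|\le|E|$. Eliminating the electrodes replaces $B$ by

$$B'=B+\tilde B_{V\partial}Z(1-\tilde B_{\partial\partial}Z)^{-1}\tilde B_{\partial V}.$$

The derivative of $B'$ with respect to $E$ is polynomially bounded. A nonzero solution at $E$ makes $\mathbf S^{-1}-B'$ singular.

The coefficient $B'$ need not be centered. For scalar $c$, put $B''=(B'+c)(1+cB')^{-1}$. By (20),

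$$(\mathbf S^{-1}-B'')(1+cB')=(1-c\mathbf S)(\mathbf S^{-1}-B'). \tag{23}$$

The equation $\Pi B''=0$ holds at $(B',c)=(B,0)$. There its derivative in $c$ is the map (21) with $B_1=B_2=B$. Its first and second derivatives are polynomially bounded for $\|B'-B\|\le1$ and $\|c\|\le1/(6\sqrt m)$. The contraction mapping theorem therefore gives a solution $c$ whose norm is at most $|E|$ times a polynomially bounded factor.

For $C$ large we obtain $\|c\|,\|cB'\|\le1/2$, and a centered $B''$ with $\|B''\|_*^2\le1-\mu/4$. Lemma 6 and (23) give $\|(\mathbf S^{-1}-B')^{-1}\|\le3N^2$, except with probability $2^{-L}$. Apply this on a grid of energies with spacing $N^{-3}$. The bound on $dB'/dE$ extends invertibility to the whole interval, and a union bound proves (a).

**Expansion at small $\omega$.** Write $\mathcal A_\omega$ for the action at $E=i\omega$. By (14), its maximizers for small $\omega$ lie in the compact set on which all $\delta_e\ge1/(4m)$ at $\omega=0$. Uniformly on that set,

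$$\mathcal A_\omega(\mathbf n)=\mathcal A_0(\mathbf n)+\frac\omega2\sum_e{}'\,\kappa_ez_u+O(\omega^2). \tag{24}$$

In particular $F$ is continuous at zero. Letting $\omega\downarrow0$ in (8) shows that $\nu(\{0\})=0$ and that

$$H(\omega):=\frac12\int\log\left(1+\frac{\omega^2}{E^2}\right)d\nu=F(\omega)-F(0)+O(\omega^2). \tag{25}$$

**Case (c).** The third component of a stable solution lies in $\ker Q$. By the Perron–Frobenius theorem, this kernel is spanned by a positive function $h$. Since $z\mapsto-z$ is a symmetry, $\rho>0$.

Maximizers of $\mathcal A_\omega$ accumulate only at maximizers of $\mathcal A_0$. So (24) and (25) give $H(\omega)\sim\pi\rho\omega/2$. As $H$ is concave in $\omega^2$, this relation may be differentiated:

$$\frac1\pi\int\frac{\omega}{E^2+\omega^2}\,d\nu\ \longrightarrow\ \frac\rho2.$$

Loomis's theorem [19] states that if the Poisson integral of a positive measure has a finite limit along the normal at a point, then the symmetric derivative of the measure there exists and equals that limit. Thus $\nu([0,E])/(2E)\to\rho/2$, which is (9).

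**Case (b).** Here constants may depend on the network. Fix a stable solution $\mathbf n$, and tilt it as in (13) along the positive function $h\in\ker Q$. By (24),

$$F(\omega)-F(0)\ge c_1\epsilon\omega-c_2(\epsilon^4+\omega^2).$$

Taking $\epsilon$ to be a small multiple of $\omega^{1/3}$ gives $H(\omega)\ge c_3\omega^{4/3}$.

For the upper bound, consider horizontal vector fields $\eta$ on $V$ and the nonnegative form

$$\mathbf Q'(\eta)=\mathbf Q(\eta)+\sum_e{}'\,(\eta_u\cdot R_e\mathbf n_v)^2.$$

We claim that $\mathbf Q'(\eta)=0$ implies $\eta_u\cdot\mathbf n_u=0$ at every cavity. Suppose $\eta\ne0$. Since $Q(|\eta|)=0$, the field $\eta$ vanishes nowhere. Its unit direction $\hat\eta$ satisfies $\hat\eta_u=R_e\hat\eta_v$ on internal leads and $\hat\eta_u\perp R_e\mathbf n_v$ on leads to electrodes. The configuration

$$\mathbf n_u+(\mathbf n_u\cdot\hat\eta_u)(\hat{\mathbf z}-\hat\eta_u)$$

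then has the same angles as $\mathbf n$. It is a maximizer, so it lies on the equator by hypothesis. This proves the claim.

In finite dimensions the claim implies $\mathbf Q'(\eta)\ge c_4\sum_u(\eta_u\cdot\mathbf n_u)^2$. Take $\eta$ to be the horizontal part of $\mathbf n'-\mathbf n$, for any configuration $\mathbf n'$. Then $|\eta_u\cdot\mathbf n_u|\ge z_u'^2/2$, and (12) gives

$$\mathcal A_0(\mathbf n')\le F(0)-c_5\sum_uz_u'^4.$$

Insert this in (24) and maximize over $z'$. The result is $H(\omega)\le c_6\omega^{4/3}$.

Since $H(\omega)\ge\frac12(\log2)\,\nu([0,\omega])$, the upper bound in (b) follows. For the lower bound, write

$$H(\omega)=\int_0^\infty\nu([0,E])\,\frac{\omega^2\,dE}{E(E^2+\omega^2)}.$$

By the upper bound, the ranges $E<\omega/D$ and $E>D\omega$ contribute $O(D^{-2/3})\,\omega^{4/3}$. The middle range contributes at most $2(\log D)\,\nu([0,D\omega])$. A large fixed $D$ gives the lower bound.

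In cases (b) and (c), $\nu$ charges every neighborhood of zero, so there is no hard gap. This completes the proof of Theorem 2. ∎

### B. The conductance

With a normal electrode present, $\mu>0$. We work on the event of Lemma 6, where

$$\mathcal T=\tilde B_{\partial\partial}+\tilde B_{\partial V}\mathcal K\tilde B_{V\partial},\qquad\mathcal K=\sum_{l\ge0}(\mathbf SB)^l\mathbf S,$$

restricted to the normal electrodes. Let $Y_v$ equal $\pm1$ on $(v,\pm)$ and zero elsewhere, and let $Z_w$ project onto $(w,+)$. Then

$$G_{vw}=Nd_v\delta_{vw}-\mathrm{Tr}(Y_v\mathcal TZ_w\mathcal T^\dagger). \tag{26}$$

We shall write this exactly as a constant plus a series of centered words.

Put $B_1=B^\sharp$ and $B_2=B$, with corresponding series $\mathcal K_1=\tau\mathcal K^\dagger\tau$ and $\mathcal K_2=\mathcal K$. For scalar $c$,

$$\mathcal K_1(c-B_1cB_2)\mathcal K_2=c+\mathcal K_1B_1c+cB_2\mathcal K_2,\qquad\mathrm{Tr}\,\mathcal K_1(c-B_1cB_1)=0. \tag{27}$$

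The first identity follows from (20), since $\mathcal K_1=(1+\mathcal K_1B_1)\mathbf S$ and $\mathcal K_2=\mathbf S(1+B_2\mathcal K_2)$. The second follows from $\mathcal K_1=\mathbf S+\mathbf S(B_1+B_1\mathcal K_1B_1)\mathbf S$ and $\mathrm{Tr}\,\mathbf Sc=\mathrm{Tr}\,B_1c=0$. Both also hold with $1$ and $2$ exchanged.

Since (21) is invertible, any coefficient can be written as $Y=Y^\circ+c-B_1cB_2$ with $Y^\circ$ centered. The same is true for the other pairs of $B_1,B_2$. By the second identity in (27), a trace containing one series $\mathcal K_1$ or $\mathcal K_2$ is therefore a series of centered words.

The term of (26) with two series is $\mathrm{Tr}(\mathcal K_1Y\mathcal K_2Z)$, where

$$Y=\tau\tilde B_{\partial V}^\dagger Y_v\tilde B_{\partial V},\qquad Z=\tilde B_{V\partial}Z_w\tilde B_{V\partial}^\dagger\tau.$$

Center first $Y$ and then $Z$, using the first identity in (27). The second step produces no constant, because $Y^\circ$ is centered. We obtain

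$$\mathrm{Tr}(\mathcal K_1Y\mathcal K_2Z)=N\,\mathrm{tr}(cZ)+\mathrm{Tr}(\mathcal K_1Y^\circ\mathcal K_2Z^\circ)+\mathrm{Tr}(\mathcal K_1A_1)+\mathrm{Tr}(\mathcal K_2A_2), \tag{28}$$

where $Y^\circ,Z^\circ,A_1,A_2$ are centered and polynomially bounded.

To find the constant, write $c=\tau h$, where $h$ is a number $h_i$ on each state. Extend $h$ to the electrodes by the values of $Y_v$. The equation $c-\Pi(B^\sharp cB)=\Pi Y$ becomes

$$d_ih_i=\sum_jh_j\|\tilde B_{ji}\|_{\rm HS}^2$$

at every cavity state. By (17) its solution is $h_{(u,\pm)}=\pm\mathcal V_u$. Here $\mathcal V$ is the potential in the network (10), with electrode $v$ at potential one and all others at zero. The constant in (26) is thus

$$N\Big[d_v\delta_{vw}-\sum_jh_j\|\tilde B_{j,(w,+)}\|_{\rm HS}^2\Big]=N\sum_{e=(w,u)}g_e(\mathcal V_w-\mathcal V_u)=NG^0_{vw}.$$

In particular, $G^0$ is polynomially bounded.

It suffices to prove (11) for even $p$ and for $N$ above a fixed large power of $p\Lambda$. For smaller $N$ the bound $|G_{vw}|\le2mN$ is enough. Truncate each series at $l<L$. By Lemma 6, this changes $G$ by at most one, and the change tends to zero with $N$. By (19), a remaining word with $K$ letters has $L^p$ norm at most $(pK)^6e^{-\mu K/2}$ times a polynomially bounded factor. There are $O(K)$ such words, and their norms sum to at most $(p\Lambda)^C$. The exceptional event contributes at most $(2m+|G^0_{vw}|)N2^{-L/p}\le1$. This proves (11).

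For a fixed network, the words with more than $K$ letters have total $L^2$ norm tending to zero as $K\to\infty$, uniformly in large $N$. The shorter words have a Gaussian limit by Lemma 5. Hence $G-NG^0$ has a Gaussian limit, and (11) gives convergence of its moments. This proves Theorem 3. ∎

As a check, take one cavity with ideal leads, a fraction $n_s$ of which go to a single superconductor and the rest to one normal electrode. Equation (6) becomes $f/(1+f^2)=n_s/(1+f)$. Adding the two resistances given by (10) yields

$$\frac{G^0}m=\frac{2f(1-f)}{1+2f-f^2}=1-\frac1{\sqrt{1+4n_s-4n_s^2}},$$

which is the result of Argaman and Zee [2].

### C. Ideal leads

Let all $T_e=1$ and let all electrodes be superconducting. A configuration on the equator has $f_v=e^{-i\phi_v}$, with phase drops $\vartheta_e=\phi_u-\phi_v-2\chi_e$. Take the drops modulo $2\pi$ and modulo changes of the cavity phases. They define a point of a torus $\mathbb T$ of dimension $m-|V|$, which records the electrode phases and the fluxes.

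Let $\Omega$ be the set of currents $J_e$, conserved at every cavity, such that

$$\sum_eJ_e^2(h_u+h_v)^2<\sum_e(h_u-h_v)^2 \tag{29}$$

for all $h\ne0$ vanishing on the electrodes.

**Corollary 7.** *For ideal leads and superconducting electrodes, $\Omega$ is a bounded, open, convex and centrally symmetric set of conserved currents. The map $J\mapsto(2\arctan J_e)_e$ is a diffeomorphism from $\Omega$ onto the set of points of $\mathbb T$ with a hard gap. In particular, the gap closes somewhere on every noncontractible loop in $\mathbb T$.*

*Proof.* Condition (29) is open, convex and even in $J$. Indicator functions $h$ show that $\Omega$ is bounded. Put $J_e=\tan(\vartheta_e/2)$. Then (6) is conservation of $J$, and $Q$ is the right side of (29) minus the left side. Theorems 1 and 2 show that the image of $\Omega$ is the gapped set. Uniqueness in Theorem 1 gives injectivity.

A vector $J'$ in the kernel of the differential makes $J'_e/(1+J_e^2)$ the gradient of a function vanishing on the electrodes. Conserved currents are orthogonal to such gradients, so $\sum_eJ_e'^2/(1+J_e^2)=0$. The differential is thus injective, and the dimensions agree. ∎

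For one cavity with contacts of relative widths $W_e$, the conditions are $\sum W_eJ_e=0$ and $\sum W_eJ_e^2<\sum W_e$. With two electrodes, the gap therefore closes only at phase difference $\pi$. With three equal contacts, the phases $0,\pm2\arctan\sqrt{3/2}$ give $\mu=0$. There $\mathbf Q'$ is positive definite, so (12) shows that the stable solution is unique. Thus case (b) does occur.

A diffusive wire can be modeled by a chain of ideal leads, each of length $\epsilon$. For a network of such wires put $J=\epsilon j/2$ and interpolate $h$ linearly. Then

$$\epsilon^{-1}Q(h)=\int\left(h'^2-j^2h^2\right)+\frac{\epsilon^2}{12}\int j^2h'^2.$$

For fixed conserved $j$ and small $\epsilon$, the gap is therefore decided by the sign of the lowest eigenvalue of $-d^2/dx^2-j^2$, with Dirichlet conditions at the electrodes, provided that eigenvalue is nonzero. For a star of equal wires with phase drops $\vartheta_e$, the threshold satisfies $\sum\vartheta_e\cot\vartheta_e=0$. This is the equation of Ref. [10].

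## IV. CONCLUSIONS AND OUTLOOK

The amplitude $f$ of the planar theory specifies a frame in which each cavity sees no net Andreev reflection. In that frame one number, $\mu$, controls the uniqueness of the circuit solution, the convergence of the ladder series and the existence of a hard gap. This gives a complete classification of the large-$N$ level density near zero energy for the networks considered. It also proves their circuit theory at zero bias.

Some questions remain open. The power $C$ has not been optimized, and the condition $N\ge\Lambda^C$ is much stronger than the expected requirement of a large conductance. The mean and covariance of the Gaussian correction are obtained only as convergent sums over closed ladders; we have not reduced them to the determinants of Ref. [6]. Conductances at finite bias, and level statistics at the scale of one level spacing, are also not treated.

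## APPENDIX: PROOF OF LEMMA 5

**The couplings.** We use Matsumoto's formula [20] for a COE matrix $S$ of size $\zeta-1$. Each factor $S_{ab}$ or $\bar S_{ab}$ has two index slots. The average of a product vanishes unless there are equally many factors of each kind, say $l$. It is then a sum over bijections $\sigma$ between the slots of the $S$ factors and those of the $\bar S$ factors. Each term is the product of the Kronecker deltas of matched slots, times a weight $\mathrm{Wg}(\sigma)$.

The weight is the $(\pi,\pi')$ entry of the inverse of the matrix $\zeta^{\mathrm{loops}(\pi,\pi')}$, indexed by pairings of $2l$ points. Here $\pi$ pairs the two slots of each $S$, and $\pi'$ is the pullback under $\sigma$ of the same pairing for $\bar S$.

The quantity $\mathrm{dist}=l-\mathrm{loops}$ is a metric on pairings, and at most $l^{2r}$ pairings lie at distance $r$ from a given one. Write the matrix as $\zeta^l(1+\mathcal E)$. Consider the maximal absolute row sum with weights $(\zeta/K^3)^{\rm dist}$. This norm is submultiplicative for $\zeta\ge K^3$. Since $l\le K/2$, the norm of $\mathcal E$ is at most $\sum_{r\ge1}(4K)^{-r}\le1/(3K)$. The Neumann series gives

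$$|\mathrm{Wg}(\sigma)|\le\left(1-\tfrac1{3K}\right)^{-1}\zeta^{-l}(K^3/\zeta)^{\rm dist}. \tag{A1}$$

For fixed $l$ and distance zero, $\zeta^l\,\mathrm{Wg}\to1$ as $\zeta\to\infty$.

**The diagrams.** We may assume that $K$ is even. Expand the words by labeling each letter with a state, and apply the formula to each cavity. A term consists of the labels and a matching $\sigma$ of the $2K$ slots into $K$ *links*. Linked letters have opposite labels $i,\bar i$.

Links and letters form cycles. Let $r$ be the sum of $l-1$ over these cycles, a cycle having $2l$ letters. This is the total distance in (A1). A cycle of two letters is a *rung*. At most $4r$ letters, and at most $4r$ links, lie outside rungs.

Links and coefficients also form cycles, the *faces*. The length of a face is its number of coefficients. Each face contributes $N$ times the trace of a product of blocks, some of them possibly transposed. For length at least two, this trace is bounded by the product of the Hilbert–Schmidt norms. A face of length one vanishes if its coefficient is centered, and otherwise costs an extra factor of at most $\sqrt m$.

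Let $n_f$ be the number of faces. Distribute each letter's factor $d_i^{-1/2}$ equally between its two neighboring coefficients. By (A1), a term is then at most

$$\tfrac32\,m^{k/2}K^{3r}N^{k/2-q}\prod_{l=1}^KP_{A_l}(i_l,j_l)^{1/2},\qquad q=\frac{K+k}2-n_f+r, \tag{A2}$$

where $i_l,j_l$ label the letters adjacent to $A_l$. Let $K_3$ be the total length of the faces of length at least three. A nonzero term has at most $k$ faces of length one. Hence

$$q\ge r+K_3/6\ge0.$$

**Counting matchings.** Join two links if they form a rung, and also if they belong to the same face of length two. The components of the resulting graph are paths and cycles, which we call open and closed *ladders*.

An open ladder ends at a link outside the rungs or outside the faces of length two. So there are at most $(4r+k+K_3)/2\le k/2+3q$ open ladders. A closed ladder covers one or two entire words, so there are at most $n$ of them. The number of ladders is therefore at most

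$$b=n+k/2+3q.$$

A step along a ladder replaces both slots of a link by their neighbors, alternately across a letter and across a coefficient. A ladder is thus determined by its first link, the type of its first step and its length. This leaves at most $(2K)^3$ choices. Hence at most $2(2K)^{3b}$ matchings contribute with a given $q$.

**Summing labels.** Fix the labels of the letters outside rungs, of the first and last rung of each open ladder, and of one rung of each closed ladder. There are at most $(2m)^{4r+2b}$ choices.

A face of length two between consecutive rungs contains two coefficients $A,A'$. As a function of the two rung labels, it contributes $\sqrt{P_A(i,j)P_{A'}(\bar i,\bar j)}$, possibly with arguments transposed or barred. By (16), this matrix has norm at most $\|A\|_*\|A'\|_*$. Bound every other factor in (A2) by its $\|A_l\|_*$. The sum over the remaining labels then factorizes over ladders, and each factor is an entry of a product of these matrices. So this sum is at most $\prod_l\|A_l\|_*$.

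Collecting the factors and using $r\le q$, the average is at most

$$3N^{k/2}X^{5n+3k}\prod_l\|A_l\|_*\sum_q\left(X^{22}/N\right)^q.$$

The values of $q$ are nonnegative and differ by integers, and $N\ge X^{23}$ with $X\ge4$. The last sum is thus at most $4/3$, which proves (18).

**The Gaussian limit.** For fixed centered words, only $q=0$ survives as $N\to\infty$. Then $r=K_3=0$, and all ladders are closed. Their limiting weights and label sums factorize, and each ladder covers one or two words. The limiting moment is therefore a sum over partitions of the words into singletons and pairs, with one fixed weight for each singleton and each pair. This is Wick's formula with a mean. Conjugates of centered words are centered words, so the real and imaginary parts are jointly Gaussian in the limit. ∎

## REFERENCES

[1] E. Strambini *et al.*, Nature Nanotechnology **11**, 1055 (2016).

[2] N. Argaman and A. Zee, Phys. Rev. B **54**, 7406 (1996); cond-mat/9603136.

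[3] P. W. Brouwer and C. W. J. Beenakker, J. Math. Phys. **37**, 4904 (1996).

[4] N. Argaman, Europhys. Lett. **38**, 231 (1997); cond-mat/9608084.

[5] Yu. V. Nazarov, Phys. Rev. Lett. **73**, 1420 (1994); Superlattices Microstruct. **25**, 1221 (1999).

[6] G. Campagnano and Yu. V. Nazarov, cond-mat/0605446.

[7] B. Collins and C. Male, Ann. Sci. Éc. Norm. Supér. **47**, 147 (2014).

[8] B. van Heck, S. Mi and A. R. Akhmerov, Phys. Rev. B **90**, 155450 (2014).

[9] C. Padurariu *et al.*, Phys. Rev. B **92**, 205409 (2015).

[10] M. Amundsen, J. A. Ouassou and J. Linder, Sci. Rep. **7**, 40578 (2017).

[11] T. Yokoyama, J. Reutlinger, W. Belzig and Yu. V. Nazarov, Phys. Rev. B **95**, 045411 (2017).

[12] X.-L. Huang and Yu. V. Nazarov, arXiv:1708.05549.

[13] W. Jäger and H. Kaul, Manuscripta Math. **28**, 269 (1979); E. Sandier and I. Shafrir, Calc. Var. **2**, 113 (1994); R. Ignat, L. Nguyen, V. Slastikov and A. Zarnescu, arXiv:1708.05040.

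[14] O. N. Feldheim and S. Sodin, Geom. Funct. Anal. **20**, 88 (2010); C. Bordenave and B. Collins, Invent. Math. **237**, 221 (2024).

[15] J. A. Mingo, P. Śniady and R. Speicher, Adv. Math. **209**, 212 (2007).

[16] J. Alt, L. Erdős and T. Krüger, Doc. Math. **25**, 1421 (2020).

[17] C. W. J. Beenakker, Phys. Rev. Lett. **67**, 3836 (1991).

[18] C. J. Lambert, V. C. Hui and S. J. Robinson, J. Phys. Condens. Matter **5**, 4187 (1993).

[19] L. H. Loomis, Trans. Amer. Math. Soc. **53**, 239 (1943).

[20] S. Matsumoto, Random Matrices Theory Appl. **1**, 1250005 (2012).
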